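# On the Number of Counterexamples Needed to Learn a Linear Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maass and Turán showed that learning a linear order on $n$ elements takes $\Theta(n\log n)$ counterexamples when every hypothesis must itself be a linear order. We ask whether such a counterexample is worth a full bit, as a comparison is in sorting. The answer is no. The number of counterexamples needed is $(c+o(1))\,n\log_2 n$ for a constant $c$ with

$$1<c<\frac1{\log_2(e/(e-1))}=1.511\ldots$$

The two ends of this interval were the best previous bounds, and each is the limit of the method that gives it.

For the lower bound we construct an adversary who creates Condorcet cycles at a constant rate. For the upper bound we give a cutting plane method for arbitrary convex bodies. In the long run it multiplies the volume by at most $\beta$ per cut, where $\beta$ is independent of the dimension and smaller than Grünbaum's constant $1-1/e$. No such bound holds for a single cut, even for the polytopes that arise from partial orders.

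## 1. INTRODUCTION

We use the model of learning from counterexamples of [A], [MT]. The environment fixes a target concept from a class $\mathcal C$. The learner proposes hypotheses from $\mathcal C$, and for each incorrect one receives a point where it differs from the target. $\mathrm{LC}(\mathcal C)$ is the worst case number of counterexamples for the best deterministic learner.

In the class $\text{LINEAR ORDER}_n$ the concepts are the linear orders on $\{1,\dots,n\}$, and a counterexample is a pair that the hypothesis puts in the wrong order. We write

$$L(n):=\mathrm{LC}(\text{LINEAR ORDER}_n),$$

and $\log$ for the logarithm to base 2.

Maass and Turán [MT] proved that $L(n)=\Theta(n\log n)$. Their learner ranks the elements by average position in the remaining candidates, and its analysis rests on [KS]. Alon, Moran and Moran [AMM] recently extended the problem to untruthful counterexamples. For truthful ones they use Grünbaum's theorem [G] (see also [KL]) to show that each counterexample can be made to eliminate a fraction $1/e$ of the candidates. In the other direction, an adversary can follow the decision tree of binary insertion. Together these arguments give

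$$n\log n-O(n)\le L(n)\le c_0\,n\log n,\qquad c_0:=\frac1{\log(e/(e-1))}.$$

We know of no earlier improvement of either constant.

If arbitrary hypotheses are allowed, the halving algorithm needs at most $\log n!$ counterexamples. It orients every pair as the majority of the candidates do. This majority relation may contain cycles [F], so the learner in our model cannot always use it. One might expect that a good learner can avoid such situations most of the time, so that only lower order terms are affected. We show that the requirement of transitivity changes the leading term.

Neither of the earlier methods can settle this question. A binary decision tree with $n!$ leaves has a leaf at depth at most $\log n!$. The fraction $1/e$ is best possible for a single step (Proposition 5). Our adversary therefore uses trees with overlapping branches, and our learner measures progress by a quantity other than the number of candidates.

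In Section 2 we show that $L(n)/(n\log n)$ has a limit $c$, and that $c>1$. In Section 3 we present the cutting plane method and deduce that $c<c_0$. Other modes of learning are compared in Section 4.

## 2. A LOWER BOUND FOR LINEAR ORDERS

**Proposition 1.** The limit $c:=\lim_{n\to\infty}L(n)/(n\log n)$ exists and equals $\sup_{n\ge2}L(n)/(n\log n)$.

**Proof.** Finite games are determined. Hence some adversary answers any $L(n)$ hypotheses with counterexamples that are all consistent with one linear order. Such an adversary can be run on a subset of the elements by restricting the hypotheses to that subset. Using disjoint subsets in turn gives $L(n)\ge\lfloor n/a\rfloor L(a)$.

Now divide $ab$ elements into $a$ rows of length $b$. Run the adversary on each row, and then fix a consistent order of that row. Let column $j$ consist of the $j$-th elements of the rows, and run the adversary on each column. Listing the columns one after another, each in a consistent order, satisfies all the counterexamples. Thus $L(ab)\ge aL(b)+bL(a)$, and so $L(a^j)\ge ja^{j-1}L(a)$.

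Fix $a\ge2$, and take the largest $j$ with $a^j\le n/\log n$. Then

$$L(n)\ge\lfloor n/a^j\rfloor\,ja^{j-1}L(a)=(1-o(1))\,\frac{L(a)}{a\log a}\,n\log n.$$

So the lower limit is at least the supremum, which is at most $c_0$. $\square$

**Theorem 2.** $c>1$.

Every linear order violates at least one relation in a cycle $u<v<u$ or $u<v<w<u$. The adversary may therefore name a cycle and return a relation from it that the hypothesis violates. A cycle of length two is an ordinary comparison. In a cycle of length three, each relation may hold for more than half of the candidates. The gain is small, so we have to reach and leave such a position with almost no loss.

We first do this for six real variables $x_1,\dots,x_6\in(0,1)$. A *cycle tree* is a finite rooted tree with the following labels.

- Each inner node has a cycle of two or three strict inequalities. Its terms are distinct variables and at most one constant from $[0,1]$.
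- The edges leaving the node are labelled by these inequalities, one edge for each.
- Each leaf has a nonempty open axis-parallel box $B\subseteq(0,1)^6$ on which all inequalities on the path to that leaf hold.

The *yield* of the tree is the minimum of $2^{T}\operatorname{vol}(B)$ over its leaves, where $T$ is the depth of the leaf.

**Lemma 3.** Let $P\subseteq(0,1)^6$ be open and let $0<v<\operatorname{vol}(P)$. There is a cycle tree of yield greater than $v$ all of whose boxes lie in $P$.

**Proof.** For a suitable $g$ there is a union $U\subseteq P$ of open cubes of the grid with side $1/g$ such that $\operatorname{vol}(U)>v$. For a box $R$, let $V_0(R)$ be the largest volume of $R\cap Q$ over the cubes $Q$ of $U$. For $j\ge1$, take $i\equiv j\pmod 6$ and set

$$V_j(R):=\max_{0\le r\le1}\ \min\big\{V_{j-1}(R\cap\{x_i<r\}),\ V_{j-1}(R\cap\{x_i>r\})\big\}.$$

By induction, $V_j$ is continuous in the endpoints of $R$, monotone under inclusion, and zero on boxes of volume zero. So the maximum is attained at some $r$ for which the two terms are equal.

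Starting from $(0,1)^6$, make these cuts for $j=D,D-1,\dots,1$, where $D=6\ell$. We obtain a complete binary tree whose $2^D$ open cells $R$ all have the same value $V_0(R)=V$.

A grid hyperplane meets at most $2^{D-\ell}$ cells, since on $\ell$ of the levels the cuts are parallel to it. There are fewer than $6g$ grid hyperplanes. A cell that meets none of them has $\operatorname{vol}(R\cap U)=V$, and every cell has $\operatorname{vol}(R\cap U)\le g^6V$. Hence

$$v<\operatorname{vol}(U)\le2^DV\,(1+6g^72^{-\ell}).$$

For large $\ell$ this gives $2^DV>v$. Label each leaf by a box $R\cap Q$ of volume $V$. $\square$

**Lemma 4.** There is a cycle tree of yield greater than 1 in which every box has volume at most $1/16$.

**Proof.** The *region* of a node is the set of points satisfying the inequalities on its path. It suffices to construct the top of a tree so that every end node at depth $T$ has a region of volume greater than $2^{-T}$. Lemma 3 then supplies the rest.

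Find the largest variable $x$ among $x_1,\dots,x_4$ by a knockout tournament with three comparisons. Find the smaller variable $y$ of $x_5,x_6$ by a fourth comparison. Each of the 16 regions has volume $1/16$. For a uniform point in any one of them, $x$ and $y$ are independent, with

$$\Pr[x<t]=t^4,\qquad\Pr[y>t]=(1-t)^2.$$

From now on, volumes and depths are taken relative to such a region.

For a small $\eta\ge0$ define $r_j>0$ by $r_j^4=1-(1+\eta)(1-2^{-j})$. For $j=1,\dots,6$ compare $x$ with $r_j$, and continue only if $x<r_j$. The end node at depth $j$ has volume $(1+\eta)2^{-j}$. At the remaining node, where $x<r_6$, use the cycle

$$x<y<r<x,\qquad r:=0.296.$$

For $\eta=0$ this node has volume $2^{-6}$, and $r_6=2^{-3/2}$. The conditional probabilities of its three branches are then

$$\begin{aligned}
\Pr[x<y]&=\mathbf E(1-x)^2=1-\tfrac85r_6+\tfrac23r_6^2>0.517,\\
\Pr[y<r]&=1-(1-r)^2>0.504,\\
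\Pr[r<x]&=1-64r^4>0.508.
\end{aligned}$$

Thus all three end nodes at depth 7 have volume greater than $2^{-7}$. By continuity this remains true for some $\eta>0$. For that $\eta$ every end node has the required volume. $\square$

**Proof of Theorem 2.** Fix the tree of Lemma 4. Since it is finite and has yield greater than 1, there are $\lambda\in(0,1)$ and $\alpha\in(\frac12,1)$ such that

$$\lambda^{12}\operatorname{vol}(B)\ge\alpha^{T}\tag{1}$$

for every leaf with box $B$ and depth $T$.

The adversary sets aside $m=\lfloor n/\log n\rfloor$ elements as *markers*, with values $1/m,2/m,\dots,1$. Every other element has a nonempty open interval, initially $(0,1)$. (Adversaries that confine elements in this way are familiar from comparison problems; see e.g. [BCR].) The adversary works in phases. After each phase, every choice of values from the intervals will satisfy all counterexamples given so far.

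Call an interval *long* if its length is at least $A/m$, where $A$ is a sufficiently large constant. A phase begins with six elements whose intervals $I_1,\dots,I_6$ are long, and whose intersection $J$ satisfies $|J|\ge\lambda|I_i|$ for all $i$.

Identify these elements with $x_1,\dots,x_6$, and map $(0,1)$ onto $J$ by an increasing affine map. Replace each constant in the tree by the marker nearest to its image. This moves it by at most $1/m$. The adversary now walks down the tree. For each hypothesis he returns an inequality of the current cycle that it violates, and follows that edge.

Suppose that he reaches a leaf with box $B$ after $T$ counterexamples. The six new intervals are the sides of the image of $B$, shortened by $1/m$ at both ends. All the inequalities returned hold on their product, including those with markers. The new intervals lie inside the old ones, so earlier counterexamples remain valid.

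If $A$ is large enough, shortening retains a fraction $\lambda$ of each side. By (1), the phase therefore multiplies the product of all interval lengths by at least $\alpha^T$.

The adversary repeats this as long as possible. The process ends, because each phase shrinks some long interval by a factor of at least $16^{1/6}$.

At the end only $O(m)$ intervals are long. To see this, classify the intervals with $2^{-j}\le|I|<2^{1-j}$ by rounding both endpoints down to multiples of $(1-\lambda)2^{-j-1}$. There are $O(2^j)$ classes for each $j$, hence $O(m)$ classes of long intervals. Six intervals from one class would allow another phase.

Consequently the total number $S$ of counterexamples satisfies

$$\alpha^{S}\le\prod_I|I|\le(A/m)^{\,n-O(m)}.$$

This gives $S\ge(1-o(1))\,n\log n/\log(1/\alpha)$. Choosing values from the final intervals, distinct from each other and from the markers, yields a target order consistent with every counterexample. Hence $c\ge1/\log(1/\alpha)>1$. $\square$

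## 3. AN UPPER BOUND BY CUTTING CONVEX BODIES

The *order polytope* of a partial order on $n$ elements consists of the points of $[0,1]^n$ whose coordinates respect that order. Each linear extension corresponds to a simplex of volume $1/n!$ in it. The constant $c_0$ comes from cutting this polytope through its center of gravity. We first show that no other hypothesis has a better guarantee for a single step.

**Proposition 5.** For every $\delta>0$ there is a partial order such that every linear order on its elements has a counterexample that retains at least a fraction $1-1/e-\delta$ of the linear extensions.

**Proof.** Take $k\ge3$ disjoint chains. From bottom to top, chain $i$ consists of $N$ elements, an element $a_i$, $m-1$ elements, an element $b_i$, and $N$ more elements. Add the relations $a_{i+1}\prec b_i$, with indices modulo $k$.

For a uniform point of the order polytope, the coordinates $a_i,b_i$ have joint density proportional to

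$$\prod_i(b_i-a_i)^{m-1}\big(4a_i(1-b_i)\big)^N.$$

Substitute $g_i=2N(b_i-a_i)$, $s_i=2N(b_i-a_{i+1})$ and $w=\sqrt N(a_1+b_1-1)$. The $g_i$ and the $s_i$ are positive and have the same sum $G$.

We have $4a(1-b)=(1-(b-a))^2-(a+b-1)^2$. So, up to a normalizing factor, the density is at most $e^{-w^2}\prod g_i^{m-1}e^{-g_i}$, and it tends to $e^{-kw^2}\prod g_i^{m-1}e^{-g_i}$ as $N\to\infty$. Dominated convergence applies. In the limit, $s/G$ is uniform on the simplex, and $g/G$ is independent of it with the Dirichlet$(m,\dots,m)$ distribution. Therefore

$$\Pr[a_i<a_{i+1}]=\Pr[s_i<g_i]\ \longrightarrow\ 1-\mathbf E(1-g_i/G)^{k-1}.$$

As $m\to\infty$ this tends to $1-(1-1/k)^{k-1}$, which tends to $1-1/e$ as $k\to\infty$. Every hypothesis violates one of the $k$ relations $a_i<a_{i+1}$. $\square$

Over many cuts one can do better. This holds for all *convex bodies*, that is, compact convex sets with nonempty interior.

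**Theorem 6.** There are absolute constants $\beta<1-1/e$ and $C$, and a rule assigning an interior point $z(K)$ to every convex body $K\subseteq\mathbf R^d$, with the following property. Let $K_0\supseteq K_1\supseteq\dots\supseteq K_T$ be convex bodies such that each $K_{t+1}$ lies in a closed halfspace with $z(K_t)$ on its boundary. Then

$$\operatorname{vol}(K_T)\le C^d\beta^T\operatorname{vol}(K_0).$$

For a constant $q>0$, to be fixed in Lemma 8, define

$$M_K(z):=\int_{\mathbf R^d}\Big(\int_Ke^{\langle\theta,x-z\rangle}dx\Big)^{-q}d\theta,\qquad\Phi(K):=\inf_zM_K(z).$$

We take $z(K)$ to be a minimizer.

Up to normalization, $M_K(z)$ is the volume of the $L^p$-polar body of $K-z$, with $p=1/q$. These bodies and the minimizing point were introduced by Berndtsson, Mastrantonis and Rubinstein [BMR] in connection with Mahler's conjecture. Measuring the progress of a cutting plane method by a substitute for the volume is also an established idea [TKE], [V]. The useful feature of $\Phi$ is that its behavior under a cut reduces to a question in one dimension.

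**Lemma 7.** The infimum $\Phi(K)$ is attained at an interior point of $K$. Moreover, for a constant $C_1$ depending only on $q$,

$$C_1^{-d}\le\Phi(K)\operatorname{vol}(K)^{q+1}\le C_1^d.$$

**Proof.** Let $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$. If $0$ is interior to $K$, then $\int e^{-h_K}=d!\operatorname{vol}(K^\circ)$, where $K^\circ$ is the polar body. Otherwise the integral is infinite. We use two classical inequalities, with absolute constants $b,b'>0$.

- $\operatorname{vol}(K)\int e^{-h_K}\ge b^d$ for every convex body (Bourgain and Milman [BM]).
- $\operatorname{vol}(K)\int e^{-h_K}\le b'^{\,d}$ if $K$ has center of gravity $0$ (Blaschke and Santaló; see [S]).

Bounding the inner integrand by its maximum gives

$$M_K(z)\ge\operatorname{vol}(K)^{-q}q^{-d}\int e^{-h_{K-z}}.$$

This proves the lower bound. It also shows that $M_K=\infty$ outside the interior of $K$. At interior points the integrand of $M_K$ decays exponentially in $|\theta|$, locally uniformly in $z$. So $M_K$ is finite there and may be differentiated under the integral. By Fatou's lemma it is lower semicontinuous, and hence it attains its minimum.

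For the upper bound, translate the center of gravity to $0$. Given $\theta$, let $x^*\in K$ attain $h_K(\theta)$. Since $(x^*+K)/2\subseteq K$, Jensen's inequality gives

$$\int_Ke^{\langle\theta,x\rangle}dx\ge2^{-d}e^{h_K(\theta)/2}\int_Ke^{\langle\theta,x\rangle/2}dx\ge2^{-d}e^{h_K(\theta)/2}\operatorname{vol}(K).$$

Hence $M_K(0)\le2^{dq}(2/q)^d\operatorname{vol}(K)^{-q}\int e^{-h_K}$, and the second inequality applies. $\square$

Put $\gamma:=\ln(e/(e-1))=0.458\ldots$ By Lemma 7, Grünbaum's rate corresponds to multiplying $\Phi$ by $e^{q\gamma+\gamma}$ at each cut. We obtain the factor $e^{q\gamma+1/2}$.

**Lemma 8.** There is a $q>0$ with the following property. Let $f\ge0$ be a log-concave function on $\mathbf R$ that has compact support and is positive near $0$. Set

$$\Lambda(t)=\int_{-\infty}^\infty f(x)e^{tx}dx,\qquad\Lambda_+(t)=\int_0^\infty f(x)e^{tx}dx,\qquad\tau=\frac{\int t\,\Lambda(t)^{-q}dt}{\int\Lambda(t)^{-q}dt}.$$

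Then for every real $w$,

$$\int\Lambda_+(t)^{-q}e^{w(t-\tau)}dt\ \ge\ e^{q\gamma+1/2}\int\Lambda(t)^{-q}dt.\tag{2}$$

**Proof.** The assertion is unchanged if $f$ is multiplied by a positive constant or by a function $e^{t_0x}$, or if $x$ is rescaled by a positive factor. So we may assume that $f$ is the density of a random variable $X$ with mean 0 and variance 1.

Let $\mathcal F$ be the set of all log-concave laws with mean 0 and variance 1, including those with unbounded support. They satisfy $\Pr[|X|>s]\le e^{1-s}$ [LV]. Log-concavity is preserved by weak limits, so $\mathcal F$ is compact under weak convergence. The following quantities are continuous on $\mathcal F$:

$$p=\Pr[X>0],\quad\kappa=\mathbf EX^3,\quad\mu=\mathbf E[X\mid X>0],\quad\sigma^2=\operatorname{Var}[X\mid X>0].$$

We need the equality case of Grünbaum's bound. The distribution function $F$ of $X$ is log-concave, and $F(X)$ is uniform on $[0,1]$. By Jensen's inequality,

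$$\ln(1-p)=\ln F(0)\ge\mathbf E\ln F(X)=-1.$$

Thus $p\le e^{-\gamma}$, and by symmetry $p\ge1/e$. The equality $p=e^{-\gamma}$ forces $\ln F$ to be affine on the support. It therefore holds only for $X^*=1-E$, where $E$ is exponential with mean 1.

Now let $q\to\infty$. By the tail bound, all error terms below are uniform in $f$. In a fixed neighborhood of $0$,

$$\ln\Lambda(t)=\frac{t^2}2+\frac{\kappa t^3}6+O(t^4),\qquad\ln\Lambda_+(t)=\ln p+\mu t+\frac{\sigma^2t^2}2+O(|t|^3).$$

By convexity, $\ln\Lambda(t)=\Omega(\min(t^2,|t|))$ for all $t$. For $|u|\le\ln q$ we have

$$\Lambda(u/\sqrt q)^{-q}=e^{-u^2/2}\Big(1-\frac{\kappa u^3}{6\sqrt q}+O\Big(\frac{\ln^6q}{q}\Big)\Big).$$

The range $|u|>\ln q$ contributes $o(1/q)$ to the integral of $(1+|u|)\Lambda(u/\sqrt q)^{-q}$. It follows that

$$\int\Lambda(t)^{-q}dt=(1+o(1))\sqrt{2\pi/q},\qquad q\tau=-\kappa/2+o(1).$$

On the left side of (2), keep only the points $t=\tau+u/\sqrt q$ with $|u|\le10$. Pair $u$ with $-u$ and apply the inequality of arithmetic and geometric means. This removes $w$, and shows that the left side is at least

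$$\frac1{\sqrt q}\int_{-10}^{10}\Big(\Lambda_+\big(\tau+\tfrac u{\sqrt q}\big)\Lambda_+\big(\tau-\tfrac u{\sqrt q}\big)\Big)^{-q/2}du=\frac{1+o(1)}{\sqrt q}\,p^{-q}e^{\mu\kappa/2}\int_{-10}^{10}e^{-\sigma^2u^2/2}du.$$

So the natural logarithm of the ratio of the two integrals in (2) is at least

$$q\ln(1/p)+\Delta-o(1),\qquad\Delta:=\frac{\mu\kappa}2+\ln\Big(\frac1{\sqrt{2\pi}}\int_{-10}^{10}e^{-\sigma^2u^2/2}du\Big).\tag{3}$$

For $X^*$ one has

$$\kappa=-2,\qquad\mu=\frac1{e-1}<0.59,\qquad\sigma^2=1-\frac e{(e-1)^2}<0.09.$$

A standard normal variable lies in $[-3,3]$ with probability greater than $0.99$. Hence $\Delta(X^*)>-0.59+\ln(0.99/0.3)>0.6$.

Consider the compact set of laws in $\mathcal F$ with $\Delta\le0.6$. It does not contain $X^*$. So on this set $\ln(1/p)\ge\gamma+\delta$ for some fixed $\delta>0$, and (3) is at least $q\gamma+q\delta-O(1)$. Outside this set, (3) is at least $q\gamma+0.6-o(1)$. Both bounds exceed $q\gamma+1/2$ when $q$ is large enough. $\square$

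We fix this value of $q$.

**Lemma 9.** If $K'$ is the intersection of $K$ with a closed halfspace that has $z(K)$ on its boundary, then $\Phi(K')\ge e^{q\gamma+1/2}\,\Phi(K)$.

**Proof.** Translate so that $z(K)=0$, and write $K'=K\cap\{\langle a,x\rangle\ge0\}$ with $|a|=1$. The gradient of $M_K$ vanishes at $0$. This says that the probability density

$$\rho(\theta)=\Phi(K)^{-1}\Big(\int_Ke^{\langle\theta,x\rangle}dx\Big)^{-q}$$

has mean zero.

Write $\theta=\xi+ta$ with $\xi\perp a$. For fixed $\xi$, the function

$$f_\xi(s)=\int_{a^\perp}\mathbf 1_K(y+sa)\,e^{\langle\xi,y\rangle}dy$$

is log-concave, since marginals of log-concave functions are log-concave (see [LV]). It has compact support and is positive near $0$. Its transforms $\Lambda(t)$ and $\Lambda_+(t)$ are the integrals of $e^{\langle\theta,x\rangle}$ over $K$ and over $K'$.

Let $W(\xi)=\int\Lambda(t)^{-q}dt$, and let $\tau(\xi)$ be as in Lemma 8. Under $\rho$, the marginal density of $\xi$ is $W(\xi)/\Phi(K)$, and the conditional mean of $t$ is $\tau(\xi)$. So the vector $\xi+\tau(\xi)a$ has mean zero.

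Take any $z\in\mathbf R^d$. Apply Lemma 8 to each $f_\xi$ with $w=q\langle a,z\rangle$, and then apply Jensen's inequality:

$$M_{K'}(z)\ \ge\ e^{q\gamma+1/2}\int_{a^\perp}W(\xi)\,e^{q\langle\xi+\tau(\xi)a,\,z\rangle}d\xi\ \ge\ e^{q\gamma+1/2}\,\Phi(K).\qquad\square$$

**Proof of Theorem 6.** $\Phi$ can only increase when the body shrinks. So Lemma 9 gives $\Phi(K_T)\ge e^{(q\gamma+1/2)T}\Phi(K_0)$. By Lemma 7, the theorem holds with $C=C_1^{2/(q+1)}$ and

$$\beta=\exp\Big(-\frac{q\gamma+1/2}{q+1}\Big).$$

Since $\gamma<1/2$, we have $\beta<e^{-\gamma}=1-1/e$. $\square$

**Corollary 10.** $L(n)=(c+o(1))\,n\log n$, where $1<c<c_0$.

**Proof.** By Proposition 1 and Theorem 2, only $c<c_0$ remains. Let $K_t$ be the order polytope of the first $t$ counterexamples, so that $K_0=[0,1]^n$. The learner orders the elements by the coordinates of $z=z(K_t)$, breaking ties arbitrarily.

Suppose the hypothesis puts $i$ before $j$, and this pair is returned. Then $z_i\le z_j$, and all points of $K_{t+1}$ satisfy $x_j-x_i\le0\le z_j-z_i$. So Theorem 6 applies.

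After $T$ counterexamples, $K_T$ still contains the simplex of the target order. Thus $1/n!\le C^n\beta^T$, which gives $c\le1/\log(1/\beta)<c_0$. $\square$

## 4. COMPARISON WITH OTHER MODES OF LEARNING

As in [MT], LC-ARB allows arbitrary hypotheses, LC-HALVING refers to the halving algorithm, and MEMB allows only membership queries, which here are comparisons. For linear orders these measures have the same order of magnitude as LC. The leading constant separates LC from the other three.

| Mode of learning | Leading term for $\text{LINEAR ORDER}_n$ |
|---|---|
| MEMB | $n\log n$ |
| LC-ARB | $n\log n$ |
| LC-HALVING | $n\log n$ |
| LC | $c\,n\log n$, with $1<c<c_0$ |

**Remarks.**

a) The first three entries are standard. One has $\text{LC-ARB}\le\text{LC-HALVING}\le\log n!\le\text{MEMB}$. Every leaf of the binary insertion tree has depth $\log n!\pm O(n)$. This bounds MEMB from above and, by [Li], LC-ARB from below.

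b) The proof of Corollary 10 works for any rule satisfying the conclusion of Theorem 6. So every such rule has $\beta\ge2^{-1/c}$. In this sense the optimal dimension-independent rate of cutting plane methods lies strictly between $1/2$ and $1-1/e$.

c) Theorem 6 improves the guarantee known for the center of gravity method. It does not show that this method is slower over long sequences of cuts. We make no claim about the time needed to compute $z(K)$.

d) The margins obtained in $1<c<c_0$ are small, and we have not computed them. The value of $c$ remains open.

## References

[A] D. Angluin. Queries and concept learning, Machine Learning, 2 (1988), 319-342.

[AMM] N. Alon, S. Moran, S. Moran. Sorting from counterexamples, arXiv:2608.21579, 2026.

[BCR] G. S. Brodal, S. Chaudhuri, J. Radhakrishnan. The randomized complexity of maintaining the minimum, Nordic J. Comput., 3 (1996), 337-351.

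[BM] J. Bourgain, V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbf R^n$, Invent. Math., 88 (1987), 319-340.

[BMR] B. Berndtsson, V. Mastrantonis, Y. A. Rubinstein. $L^p$-polarity, Mahler volumes, and the isotropic constant, Analysis & PDE, 17 (2024), 2179-2245.

[F] P. C. Fishburn. On the family of linear extensions of a partial order, J. Combin. Theory Ser. B, 17 (1974), 240-243.

[G] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math., 10 (1960), 1257-1261.

[KL] J. Kahn, N. Linial. Balancing extensions via Brunn-Minkowski, Combinatorica, 11 (1991), 363-368.

[KS] J. Kahn, M. Saks. Balancing poset extensions, Order, 1 (1984), 113-126.

[Li] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning, 2 (1988), 285-318.

[LV] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms, 30 (2007), 307-358.

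[MT] W. Maass, Gy. Turán. On the complexity of learning from counterexamples, Proc. of the 30th FOCS, 1989, 262-267.

[S] R. Schneider. Convex Bodies: The Brunn-Minkowski Theory, second edition, Cambridge University Press, 2014.

[TKE] S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh. The method of inscribed ellipsoids, Soviet Math. Dokl., 37 (1988), 226-230.

[V] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets, Math. Programming, 73 (1996), 291-341.
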